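# Asymptotic normality of the kernel regression estimate for functional stationary ergodic data: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the central limit theorem of Laib and Louani for the Nadaraya–Watson estimator with a covariate in a semi-metric space. Both centerings in their theorem are covered, with the same variance and the same bandwidth conditions. We use only part of their assumptions: a monotone $C^1$ kernel on $[0,1]$ that is positive at 1, averaged small ball conditions, a Hölder regression function, and martingale difference errors having a continuous variance function and a locally bounded conditional moment of order $2+\delta$. Once the errors are separated from the covariates, a single variance bound controls every remainder.

*AMS subject classifications:* 62G08, 62G20, 60F05.

*Keywords:* Asymptotic normality; Ergodic processes; Functional data; Kernel regression; Martingale difference.

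## 1. Introduction

Kernel regression on a functional covariate is treated at length by Ferraty and Vieu [6]. Its asymptotic normality was proved by Masry [9] under strong mixing, by Ferraty, Mas and Vieu [5] for independent data, and by Laib and Louani [8] for stationary ergodic data satisfying conditional small ball assumptions. This note gives a simpler proof of the last result.

Let $(X_i,Y_i)_{i\ge1}$ be a stationary sequence, where $X_i$ lies in a semi-metric space $(\mathcal E,d)$ and $Y_i$ is real and square integrable. Fix $x\in\mathcal E$. Given a kernel $K$ and positive bandwidths $h=h_n\to0$, the value $r(x)=\mathbb E(Y_1\mid X_1=x)$ is estimated by

$$
\hat r_n(x)=\frac{\sum_{i=1}^nY_i\,\Delta(X_i)}{\sum_{i=1}^n\Delta(X_i)},\qquad \Delta(z)=K\Big(\frac{d(x,z)}h\Big).
$$

The proof in [8] centers each term $(Y_i-r(x))\Delta(X_i)$ given the earlier pairs. It must then show that this centering affects neither the conditional variances nor the Lindeberg condition. It also uses expansions of individual conditional moments of the weights, Burkholder's inequality, and a second central limit theorem for the denominator. The same centering is used in the extensions by Chaouch and Khardani [3] and Krebs [7].

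Here we condition on the current covariate as well. The weighted errors $(Y_i-r(X_i))\Delta(X_i)$ are then martingale differences as they stand, and their conditional variances are known exactly. What remains involves only bounded functions of the covariates, supported in a small ball, and orthogonality of martingale differences disposes of it. None of the steps listed above is needed. The whole proof consists of one lemma on the covariates, one identity, and one application of the Lyapunov form of the martingale central limit theorem, which we also prove.

The ingredients are known; the contribution is the shorter route to the theorem. Treating kernel weights as predictable multipliers of the errors is standard for finite-dimensional time series; see Zhao and Wu [10] and Delattre and Gaïffas [4]. Writing the kernel as a mixture of indicators of balls is the integration by parts used in [5,8]. The identity (3.1) regroups the decomposition (3.3) of [8]. The martingale limit theorem is of the type established by Brown [2], and its proof follows the classical argument in Billingsley [1, Theorem 35.12].

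## 2. Main results

### 2.1. Notations and hypotheses

Let $\mathcal F_i$ be generated by the first $i$ pairs, with $\mathcal F_0$ trivial, and let $\mathcal G_i=\mathcal F_i\vee\sigma(X_{i+1})$. Write $B(x,u)$ for the closed ball, and put

$$
\varepsilon_i=Y_i-r(X_i),\qquad F_x(u)=\mathbb P(d(x,X_1)\le u),\qquad F_x^{\mathcal F_{i-1}}(u)=\mathbb P(d(x,X_i)\le u\mid\mathcal F_{i-1}).
$$

We take regular versions of these conditional distribution functions. The hypotheses are as follows.

**(H1)** $K$ vanishes outside $[0,1]$, is nonincreasing and of class $C^1$ on $[0,1]$, and $K(1)>0$.

**(H2)** There are a number $f_1(x)>0$, random variables $f_{i,1}(x)$, and a function $\phi$, positive for small $u>0$, such that:

- (i) $F_x(u)/\phi(u)\to f_1(x)$ as $u\downarrow0$.
- (ii) For every deterministic positive sequence $u_n\to0$, the remainders $g_{i,x}(u)=F_x^{\mathcal F_{i-1}}(u)-\phi(u)f_{i,1}(x)$ satisfy
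$$\frac1{n\phi(u_n)}\sum_{i=1}^ng_{i,x}(u_n)\xrightarrow{\mathbb P}0.$$
- (iii) $n^{-1}\sum_{i=1}^nf_{i,1}(x)\xrightarrow{\mathbb P}f_1(x)$.
- (iv) For each $t\in(0,1]$, $\phi(tu)/\phi(u)\to\tau_0(t)$ as $u\downarrow0$, where $\tau_0$ is nondecreasing.

**(H3)** For every $i\ge1$:

- (i) $\mathbb E(\varepsilon_i\mid\mathcal G_{i-1})=0$.
- (ii) $\mathbb E(\varepsilon_i^2\mid\mathcal G_{i-1})=W_2(X_i)$, where $W_2$ is continuous at $x$.

**(H4)** There are $c,\beta,\delta>0$ such that:

- (i) $|r(z)-r(x)|\le c\,d(x,z)^\beta$ for all $z\in\mathcal E$.
- (ii) $W_{2+\delta}(z)=\mathbb E(|\varepsilon_1|^{2+\delta}\mid X_1=z)$ is bounded near $x$.

For $j=1,2$, define

$$
M_j=K^j(1)-\int_0^1(K^j)'(t)\,\tau_0(t)\,dt.
$$

Note that $0\le\tau_0\le\tau_0(1)=1$ and $M_j\ge K^j(1)>0$. The random centering of [8] and the conditional bias are

$$
C_n(x)=\frac{\sum_{i=1}^n\mathbb E(Y_i\Delta(X_i)\mid\mathcal F_{i-1})}{\sum_{i=1}^n\mathbb E(\Delta(X_i)\mid\mathcal F_{i-1})},\qquad B_n(x)=C_n(x)-r(x).
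$$

Ratios with a zero denominator may be given any value. In all our statements, this occurs with probability tending to zero.

**Discussion of hypotheses.** At a point where $f_1(x)>0$, conditions (H1)–(H4) are obtained from (A1)–(A4) of [8] by deleting or weakening clauses. In particular, almost sure limits become limits in probability, and the conditions on the averages of $f_{i,1}^2$ and $g_{i,x}^2$ are dropped. Ergodicity enters only through (H2).

In (A2)(ii) of [8], the averaged remainders are required to be negligible as $n\to\infty$ and the radius shrinks. Condition (H2)(ii) takes these limits jointly, as the proofs in [8] do. Remark 2 shows that (H2)(ii) also follows if the limits in (A2)(ii) are taken successively.

### 2.2. Bias and linearization

The first result reduces the estimator to a weighted mean of the errors.

**Proposition 1.** *Under (H1), (H2), (H3)(i) and (H4)(i), if $n\phi(h)\to\infty$, then $|B_n(x)|\le ch^\beta$ with probability tending to one, and*

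$$
\hat r_n(x)-C_n(x)=\frac{\sum_{i=1}^n\Delta(X_i)\varepsilon_i}{\sum_{i=1}^n\Delta(X_i)}+O_{\mathbb P}\Big(\frac{h^\beta}{\sqrt{n\phi(h)}}\Big).
$$

### 2.3. Asymptotic normality

The following statement contains both parts of Theorem 1 of [8].

**Theorem 1.** *Suppose that (H1)–(H4) hold and $n\phi(h)\to\infty$. Put*

$$
\sigma^2(x)=\frac{M_2}{M_1^2}\,\frac{W_2(x)}{f_1(x)}.
$$

*(i) We have*
$$\sqrt{n\phi(h)}\,\big(\hat r_n(x)-C_n(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(x)).$$

*(ii) If also $h^\beta\sqrt{n\phi(h)}\to0$, then*
$$\sqrt{n\phi(h)}\,\big(\hat r_n(x)-r(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(x)).$$

**Remark 1.** The case $W_2(x)=0$ is included, with $\mathcal N(0,0)$ the point mass at zero. For part (i), continuity of $r$ at $x$ can replace (H4)(i): substitute $\sup_{B(x,h)}|r-r(x)|$ for $ch^\beta$ in the proofs.

## 3. Proofs

Throughout, $m=n\phi(h)$, $f_1=f_1(x)$, and $n$ is large. By (H2)(i), $nF_x(h)=O(m)$. For a bounded measurable function $\psi$ on $\mathcal E$, write

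$$
S(\psi)=\sum_{i=1}^n\psi(X_i),\qquad \bar S(\psi)=\sum_{i=1}^n\mathbb E(\psi(X_i)\mid\mathcal F_{i-1}).
$$

Let $\rho=(r-r(x))\Delta$. By (H3)(i) and the tower property, $B_n(x)=\bar S(\rho)/\bar S(\Delta)$. Also, $S(\Delta)(\hat r_n(x)-r(x))=\sum_i\Delta(X_i)\varepsilon_i+S(\rho)$. Hence, when $S(\Delta)$ and $\bar S(\Delta)$ are positive,

$$
S(\Delta)\big(\hat r_n(x)-C_n(x)\big)=\sum_{i=1}^n\Delta(X_i)\varepsilon_i+(S-\bar S)(\rho)-B_n(x)\,(S-\bar S)(\Delta).\tag{3.1}
$$

Lemma 1 handles the terms involving $S$ and $\bar S$. Lemma 2 handles the sum of weighted errors.

**Lemma 1.** *Suppose that (H1) and (H2) hold and $m\to\infty$.*

*(a) If $\psi_n$ and $b_n$ are deterministic and $|\psi_n|\le b_n\mathbf 1_{B(x,h)}$, then $(S-\bar S)(\psi_n)=O_{\mathbb P}(b_n\sqrt m)$.*

*(b) For $j=1,2$, both $\bar S(\Delta^j)/m$ and $S(\Delta^j)/m$ tend to $M_jf_1$ in probability.*

**Proof of Lemma 1.** (a) Martingale differences are orthogonal, and conditional centering does not increase a second moment. Therefore

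$$
\mathbb E\big[(S-\bar S)(\psi_n)\big]^2\le n\,\mathbb E\psi_n^2(X_1)\le b_n^2\,nF_x(h)=O(b_n^2m).
$$

(b) By (a), it suffices to treat $\bar S(\Delta^j)$. For each $t\in(0,1]$, (H2) gives

$$
\Lambda_n(t):=\frac1m\sum_{i=1}^nF_x^{\mathcal F_{i-1}}(th)
=\frac{\phi(th)}{\phi(h)}\cdot\frac1n\sum_{i=1}^n\Big(f_{i,1}(x)+\frac{g_{i,x}(th)}{\phi(th)}\Big)\xrightarrow{\mathbb P}f_1\tau_0(t).
$$

Let $\nu_j$ be the finite positive measure on $(0,1]$ made of the density $-(K^j)'$ and an atom of mass $K^j(1)$ at 1. Then $K^j(s)=\int\mathbf 1_{\{s\le t\}}\,\nu_j(dt)$ for all $s\ge0$. Consequently

$$
\frac{\bar S(\Delta^j)}m-M_jf_1=\int(\Lambda_n-f_1\tau_0)\,d\nu_j.
$$

By Fubini's theorem and bounded convergence,

$$
\mathbb E\int\min\big(|\Lambda_n-f_1\tau_0|,\,2f_1\big)\,d\nu_j\longrightarrow0.
$$

Since $\Lambda_n$ is nondecreasing, both $\Lambda_n$ and $f_1\tau_0$ take values in $[0,2f_1]$ on the event $\{\Lambda_n(1)\le2f_1\}$. The truncation has no effect on this event, whose probability tends to one. This proves (b). $\square$

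The next lemma is the textbook martingale central limit theorem in Lyapunov form. Its proof is included for completeness.

**Lemma 2.** *For each $n$, let $\xi_{n1},\dots,\xi_{nn}$ be square integrable martingale differences for $(\mathcal G_k)$, and let $v_{nk}=\mathbb E(\xi_{nk}^2\mid\mathcal G_{k-1})$. Suppose that, for some constants $v\ge0$ and $p\in(2,3]$,*

$$
\sum_{k=1}^nv_{nk}\xrightarrow{\mathbb P}v,\qquad L_n:=\sum_{k=1}^n\mathbb E|\xi_{nk}|^p\to0.
$$

*Then $\sum_{k=1}^n\xi_{nk}\xrightarrow{\mathcal D}\mathcal N(0,v)$.*

**Proof of Lemma 2.** Drop the first index. Multiplying $\xi_k$ by the $\mathcal G_{k-1}$-measurable indicator of $\{v_1+\dots+v_k\le v+1\}$ preserves the hypotheses and, with probability tending to one, changes no term. We may thus assume $\sum_kv_k\le v+1$.

Fix $t\in\mathbb R$ and put $Z_k=\exp\sum_{l\le k}(\mathrm it\xi_l+t^2v_l/2)$, with $Z_0=1$. Then

$$
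Z_k-Z_{k-1}=Z_{k-1}e^{t^2v_k/2}\,\big(e^{\mathrm it\xi_k}-e^{-t^2v_k/2}\big).
$$

The factor before the parentheses is $\mathcal G_{k-1}$-measurable and has modulus at most $A=e^{t^2(v+1)/2}$.

For real $y$, both $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|$ and $|e^{-y^2/2}-1+y^2/2|$ are at most $\min(y^2,|y|^3)\le|y|^p$. By Jensen's inequality, $v_k^{p/2}\le\mathbb E(|\xi_k|^p\mid\mathcal G_{k-1})$. Hence $\mathbb E(e^{\mathrm it\xi_k}\mid\mathcal G_{k-1})$ and $e^{-t^2v_k/2}$ both lie within $|t|^p\,\mathbb E(|\xi_k|^p\mid\mathcal G_{k-1})$ of $1-t^2v_k/2$. Summing over $k$ gives

$$
|\mathbb EZ_n-1|\le2A|t|^pL_n\to0.
$$

Finally, $Z_n-e^{t^2v/2}e^{\mathrm it\sum_k\xi_k}$ is bounded by $2A$ and tends to zero in probability. Thus $\mathbb Ee^{\mathrm it\sum_k\xi_k}\to e^{-t^2v/2}$, and Lévy's continuity theorem applies. $\square$

**Proof of Proposition 1.** By Lemma 1(b), $S(\Delta)/m$ and $\bar S(\Delta)/m$ tend in probability to $M_1f_1>0$. So both are positive with probability tending to one. On that event, (3.1) holds, and the bound $|\rho|\le ch^\beta\Delta$ gives $|B_n(x)|\le ch^\beta$. By Lemma 1(a), the last two terms of (3.1) are $O_{\mathbb P}(h^\beta\sqrt m)$. Divide by $S(\Delta)$. $\square$

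**Proof of Theorem 1.** Put $\xi_{ni}=m^{-1/2}\Delta(X_i)\varepsilon_i$. Since $\Delta(X_i)$ is $\mathcal G_{i-1}$-measurable, these are martingale differences for $(\mathcal G_i)$ by (H3)(i). By (H3)(ii) and Lemma 1(b),

$$
\sum_{i=1}^n\mathbb E(\xi_{ni}^2\mid\mathcal G_{i-1})=\frac{S(\Delta^2W_2)}m=\big(W_2(x)+o(1)\big)\frac{S(\Delta^2)}m\xrightarrow{\mathbb P}M_2f_1W_2(x).
$$

Take $p=\min(2+\delta,3)$. Then $\mathbb E(|\varepsilon_1|^p\mid X_1=z)\le1+W_{2+\delta}(z)$, which is bounded near $x$. Hence

$$
\sum_{i=1}^n\mathbb E|\xi_{ni}|^p=O\big(m^{-p/2}\,nF_x(h)\big)=O(m^{1-p/2})\to0.
$$

Lemma 2 gives $\sum_i\xi_{ni}\xrightarrow{\mathcal D}\mathcal N(0,M_2f_1W_2(x))$. By Proposition 1, Lemma 1(b) and Slutsky's lemma,

$$
\sqrt m\,\big(\hat r_n(x)-C_n(x)\big)=\frac{\sum_i\xi_{ni}}{S(\Delta)/m}+O_{\mathbb P}(h^\beta)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{M_2f_1W_2(x)}{(M_1f_1)^2}\Big).
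$$

This is (i). Part (ii) follows because $\sqrt m\,B_n(x)=O_{\mathbb P}(h^\beta\sqrt m)=o_{\mathbb P}(1)$. $\square$

**Remark 2.** This remark concerns only the interpretation of (A2)(ii) in [8] and is not used above. Suppose that the data are ergodic, and put $\gamma_i=g_{i,x}/\phi$. Read with successive limits, (A2)(ii) gives, almost surely as $u\downarrow0$,

$$
\gamma_i(u)\to0\quad\text{for each }i,\qquad G(u):=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\gamma_i(u)^2\to0.
$$

These conditions also imply (H2)(ii). Fix small $u,u'>0$. Then $\eta_i=\gamma_i(u)-\gamma_i(u')$ equals $\mathbb E(\chi(X_i)\mid\mathcal F_{i-1})$ for a bounded deterministic function $\chi$. Put $a_i=\mathbb E\eta_i^2$.

Conditioning only on the $k$ preceding pairs gives a stationary ergodic sequence $(\eta_i^{(k)})_{i>k}$ with second moment $a_{k+1}$, and $\mathbb E(\eta_i-\eta_i^{(k)})^2=a_i-a_{k+1}$. Thus $a_i$ increases to a finite limit $a$. Applying the ergodic theorem to $(\eta_i^{(k)})^2$ and then letting $k\to\infty$ shows that $n^{-1}\sum_{i\le n}\eta_i^2\to a$ in $L^1$. It follows that $a_i\le a\le2G(u)+2G(u')$ almost surely.

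Let $u'\to0$ along a sequence. Fatou's lemma gives $\sup_i\mathbb E\gamma_i(u)^2\le2G(u)$ almost surely. The left side is deterministic, so it tends to zero with $u$. Hence (H2)(ii) holds, even in $L^2$.
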